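# Sharp Threshold for Uniform Superiority of Partial Concept Bottleneck Model (CBM): One Weak Concept Can Make Naive CBM Better

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial concept bottleneck model (PCBM) supervises only some of the concepts that a concept bottleneck model (CBM) supervises. For three-layered linear networks, Hayashi and Sawada proved that the Bayesian generalization error of PCBM is asymptotically at most that of CBM at each fixed true parameter. We ask whether this ordering is uniform when an unsupervised concept may have an arbitrarily weak effect on the output. For a Gaussian prior, $N$ whitened inputs and $M$ outputs, the answer changes at $N-M=\kappa_*M^{2/3}$, where $\kappa_*\in(0,\infty)$ is given by the stochastic Airy operator. Let $(N-M)/M^{2/3}\to\kappa$. If $\kappa>\kappa_*$, PCBM is better for every strength of the concept. If $\kappa<\kappa_*$, CBM is better at some strengths, and the largest difference at sample size $n$ is asymptotically $(\kappa_*-\kappa)M^{2/3}/(4n)$.

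## 1 Introduction

A concept bottleneck model (CBM) makes a network interpretable by supervising its last hidden layer with human-readable concepts (Koh et al., 2020). Because annotation is costly, a partial CBM (PCBM) leaves some hidden units unsupervised (Sawada and Nakamura, 2022). The supervised concepts are called explicit and the others tacit. In the three-layered linear case, both models fit $y=ABx$. CBM also fits $c=Bx$, whereas PCBM fits only $c=B_2x$, where $B=[B_1;B_2]$.

Hayashi and Sawada (2024) bounded the real log canonical threshold (RLCT) of PCBM and concluded that PCBM outperforms CBM. They proposed using this comparison to reduce the number of annotated concepts.

An RLCT describes the limit in which the true parameter is fixed and the sample size $n$ grows. In that limit, a concept is either exactly irrelevant or eventually obvious. The concept that one considers leaving unannotated is typically neither, since its effect is small but nonzero. This suggests the following question.

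> Does PCBM still outperform CBM when a tacit concept may be arbitrarily weak?

The known cases point to a positive answer, because PCBM wins both when the effect is zero and when it is fixed and nonzero. In this paper, we show that the ordering can reverse in between. We locate the reversal, find its leading constant, and determine the sharp boundary in the layer sizes at which it disappears.

Section 2 reviews earlier work, and Section 3 collects the results that we use. Section 4 states the main theorem, Section 5 discusses it, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related Works

The RLCT of a linear network was found by Aoyagi and Watanabe (2005) for three layers and by Aoyagi (2024) for any depth. Pepin Lehalleur and Rimányi (2024) identified it with half a codimension. Tian (2026) studied the constant term of the corresponding partition function for a zero target. Hayashi and Sawada (2023, 2024) treated CBM and PCBM. All these results fix the true parameter.

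The closest work is that of Watanabe and Amari (2003), from whom we take the idea of placing the truth at distance $n^{-1/2}$ from a singularity. For a single output, they report that the Bayesian error can exceed that of a regular model when the input dimension is at most three, but not otherwise. The reversal found here has a different source, and it grows with the dimensions.

For matrix denoising, Matsuda and Strawderman (2022) give priors that dominate the unrestricted least squares estimator. Gavish and Donoho (2017) compute the limiting loss of singular value shrinkage, which in our normalization is the term of order $M$. The difference studied here is of order $M^{2/3}$ and is invisible in that limit.

Our proof uses the phase transition of Baik, Ben Arous and Péché (2005), in the real critical form obtained by Bloemendal and Virág (2013). The idea that a low-temperature spherical integral is governed by the largest eigenvalue is taken from Guionnet and Maïda (2005) and Baik and Lee (2016).

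## 3 Preliminaries

### 3.1 Framework of Bayesian Inference

Let $D_n=(X_i,Y_i)_{i=1}^n$ be independent observations from $q(x)q(y|x)$. A model $p(y|w,x)$ and a prior $\varphi$ give the posterior and predictive densities
$$\varphi^*(w)\propto\varphi(w)\prod_i p(Y_i|w,X_i),\qquad p^*(y|x)=\int p(y|w,x)\varphi^*(w)\,dw .$$
The Bayesian generalization error is
$$G_n=\iint q(x)q(y|x)\log\frac{q(y|x)}{p^*(y|x)}\,dx\,dy .$$
For CBM and PCBM, the response consists of the output and the observed concepts.

### 3.2 Singular Learning Theory

For a fixed realizable truth and under standard assumptions, $\mathbb E[G_n]=\lambda/n+o(1/n)$. Here $\lambda$ is the RLCT, which is at most half the number of parameters (Watanabe, 2009). With $H$ hidden units, Hayashi and Sawada (2023, 2024) showed that the RLCTs of PCBM and CBM satisfy
$$\lambda_{\rm P}\le\lambda_{\rm C}=H(M+N)/2 .$$
We do not use these facts in the proofs.

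### 3.3 Spiked Random Matrices

We write $\|\cdot\|$ for the Frobenius norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Let $Z$ be an $m\times k$ standard Gaussian matrix with $m\le k=O(m)$. Put $\gamma=m/k$ and $\tau=(m/4)^{1/3}$. An event holds *with overwhelming probability* if its complement has probability $O(m^{-D})$ for every $D$.

Let $\rho$ be the Marchenko–Pastur law associated with $Z^TZ/k$. Its upper edge is $\gamma_+=(1+\sqrt\gamma)^2$, and
$$g(z):=\int\frac{\rho(dx)}{z-x}=\frac{z+1-\gamma-\sqrt{(z+1-\gamma)^2-4z}}{2z},\qquad z=\frac1g+\frac{\gamma}{1-g}.\tag{1}$$
Thus $g(\gamma_+)=1/(1+\sqrt\gamma)$, and $g$ is bounded and $\frac12$-Hölder on $\{\Re z\ge1,\ \Im z\ge0\}$.

**Definition 3.1.** Let $\beta$ be a standard Brownian motion. For $t\in\mathbb R$, put
$$\Lambda(t)=\sup_u\Big\{t\,u(0)^2-\int_0^\infty(u'^2+xu^2)\,dx-2\int_0^\infty u^2\,d\beta\Big\},\qquad \mu(t)=\mathbb E\Lambda(t).$$
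The supremum is over smooth, compactly supported $u$ on $[0,\infty)$ with $\int u^2=1$. The last integral means $-\int(u^2)'\beta\,dx$.

Then $-\Lambda(t)$ is the ground state energy of the stochastic Airy operator of Ramírez, Rider and Virág (2011), with boundary condition $u'(0)=-tu(0)$. It is almost surely finite, and $\Lambda$ is convex and nondecreasing.

**Theorem 3.1 (Bloemendal and Virág, 2013).** Let $k/m\to1$. Obtain $Z_t$ by multiplying the first row of $Z$ by $\{1+\sqrt\gamma(1+t/\tau)\}^{1/2}$. Then $\sqrt m\,\{\sigma_1(Z_t)-\sqrt m-\sqrt k\}/\tau$ converges in law to $\Lambda(t)$.

**Theorem 3.2 (Bloemendal et al., 2014).** Fix $\varepsilon,K>0$ and a unit vector $e$. With overwhelming probability,
$$\begin{aligned}
|\operatorname{tr}(kz-Z^TZ)^{-1}-g(z)|&\le k^{\varepsilon}/(k\Im z)&&(1\le\Re z\le K,\ k^{-9/10}\le\Im z\le1),\\
|k\,e^T(kz-Z^TZ)^{-1}e-g(z)|&\le k^{\varepsilon-1/2}&&(|z|=20).
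\end{aligned}$$

**Theorem 3.3 (Ledoux and Rider, 2010).** For $0<\varepsilon\le1$,
$$\mathbb P\{\sigma_1(Z)^2\le(1-\varepsilon)k\gamma_+\}\le Ce^{-m^2\varepsilon^3/C}.$$

## 4 Main Theorem

Let there be $N$ inputs, $M$ outputs, $H_1\ge1$ tacit concepts and $H_2$ explicit concepts. Put $H=H_1+H_2$, and assume $M\ge H$ and $N\ge M+H$. Write $A=[A_1,A_2]\in\mathbb R^{M\times H}$ and $B=[B_1;B_2]\in\mathbb R^{H\times N}$.

The input is $x\sim\mathcal N(0,I_N)$. Given $x$, the output and concepts are independent, with
$$y\sim\mathcal N(ABx,I_M),\qquad c\sim\begin{cases}\mathcal N(B_2x,I_{H_2})&\text{in PCBM},\\ \mathcal N(Bx,I_H)&\text{in CBM}.\end{cases}$$
Under the prior, all weights are independent standard Gaussians. Let $G_{\rm P}$ and $G_{\rm C}$ denote $\mathbb E[G_n]$ in PCBM and CBM at the same true parameter $(A^0,B^0)$.

**Definition 4.1 (Worst-Case Difference).** Let
$$\mathcal W_*=\{(A^0,B^0):\operatorname{rank}B^0=H,\ \operatorname{rank}A_1^0\ge H_1-1\},$$
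$$\Delta=\sup_{\mathcal K\subset\mathcal W_*\text{ compact}}\ \limsup_{n\to\infty}\ \sup_{(A^0,B^0)\in\mathcal K}n(G_{\rm P}-G_{\rm C}).$$

Thus the true concepts are linearly independent, and one tacit direction may be arbitrarily weak. For $H_1=1$, there is no restriction on $A^0$. The inequality $\Delta<0$ means that PCBM outperforms CBM uniformly.

**Definition 4.2 (Critical Constant).** With $\mu'$ the left derivative of $\mu$, let
$$\kappa_*=2^{2/3}\sup_{t\in\mathbb R}\{2t-\mu'(t)\}.$$

**Theorem 4.1 (Main Theorem).** We have $0<\kappa_*<\infty$. Fix $H_1$ and $H_2$. Let $M\to\infty$ with $M+H\le N=O(M)$ and $(N-M)/M^{2/3}\to\kappa\in[0,\infty]$.

1. If $\kappa<\kappa_*$, then $\displaystyle\Delta=\Big(\frac{\kappa_*-\kappa}{4}+o(1)\Big)M^{2/3}$.
2. If $\kappa>\kappa_*$, then $\displaystyle\Delta=-\frac{HH_1}{2}+o(1)$.

The next theorem identifies the true parameters that cause the reversal. From now on,
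$$m=M-H_1+1,\qquad k=N-H+1,\qquad \theta_t=(mk)^{1/4}\Big(1+\frac t{2\tau}\Big).$$

**Theorem 4.2 (Bayesian Generalization Error with a Weak Concept).** In the setting of Theorem 4.1, let $\kappa<\infty$. Let $B^0$ have orthonormal rows. Let $A^0$ have orthogonal columns, the first of length $\theta_t/\sqrt n$ and the others of length one. If $\mu$ is differentiable at $t$, then
$$\lim_{M\to\infty}M^{-2/3}\lim_{n\to\infty}n(G_{\rm P}-G_{\rm C})=\frac{2^{2/3}\{2t-\mu'(t)\}-\kappa}{4}.$$

## 5 Discussion

First, we compare the result with the fixed-parameter theory. By Lemma A.3 and (3), $n(G_{\rm P}-G_{\rm C})$ tends to $-HH_1/2$ if $A_1^0$ has full rank. It tends to $-(HH_1+N-H)/2$ if the rank is $H_1-1$. For $\kappa<\kappa_*$, the transition between these two negative values passes through a positive value of order $M^{2/3}$. This is small relative to the total error, which has order $M$, but much larger than the generic advantage of PCBM. Since $\lambda_{\rm C}$ is half the number of weights, the general bound of Section 3.2 also fails to hold uniformly.

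Second, the theorem bears on annotation. A tacit concept with a sufficiently small effect $a$ produces the reversal near the sample size $\sqrt{MN}/a^2$, where it first becomes detectable from the outputs. A surplus of inputs slightly above $\kappa_*M^{2/3}$ removes the reversal. Notably, when CBM wins, it does so while being charged for predicting $H_1$ additional coordinates.

Third, we describe the mechanism. The error is determined by the derivative, in the signal strength, of the mean largest singular value of the data matrix. Above the detection threshold, the rescaled mean $\mu(t)$ exceeds its deterministic approximation $t^2$ by an amount of order $1/t$ (Lemmas A.6 and A.7). This surplus must decay, so $\mu'(t)<2t$ somewhere. The shortfall in the derivative is the excess error.

Lastly, we state the limitations. We have not evaluated $\kappa_*$ numerically. Allowing several weak tacit concepts at once preserves the reversal in part 1 but might raise the threshold in part 2. Unlike an RLCT, the threshold may depend on the isotropy of the prior and the inputs. We do not treat $N<M+H$.

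## 6 Conclusion

We determined when the superiority of PCBM over CBM is uniform in the strength of a tacit concept. The boundary is $N-M\sim\kappa_*M^{2/3}$. Below it, a barely detectable concept makes CBM better by an amount of order $M^{2/3}/n$.

## References

- R. Adler and J. Taylor (2007). *Random Fields and Geometry*. Springer.
- M. Aoyagi (2024). Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks* 172.
- M. Aoyagi and S. Watanabe (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18.
- J. Baik, G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- J. Baik and J. O. Lee (2016). Fluctuations of the free energy of the spherical Sherrington–Kirkpatrick model. *J. Stat. Phys.* 165.
- F. Benaych-Georges and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.
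- A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19.
- A. Bloemendal and B. Virág (2013). Limits of spiked random matrices I. *Probab. Theory Related Fields* 156.
- I. Dumitriu and A. Edelman (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.
- M. Gavish and D. Donoho (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63.
- A. Guionnet and M. Maïda (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222.
- N. Hayashi and Y. Sawada (2023). Bayesian generalization error in linear neural networks with concept bottleneck structure and multitask formulation. arXiv:2303.09154.
- N. Hayashi and Y. Sawada (2024). Upper bound of Bayesian generalization error in partial concept bottleneck model (CBM): Partial CBM outperforms naive CBM. arXiv:2403.09206.
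- P. W. Koh et al. (2020). Concept bottleneck models. *ICML*.
- M. Ledoux and B. Rider (2010). Small deviations for beta ensembles. *Electron. J. Probab.* 15.
- T. Matsuda and W. Strawderman (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* 109.
- S. Pepin Lehalleur and R. Rimányi (2024). Geometry of the fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920.
- J. Ramírez, B. Rider and B. Virág (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24.
- Y. Sawada and K. Nakamura (2022). Concept bottleneck model with additional unsupervised concepts. *IEEE Access* 10.
- J. Tian (2026). Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian. arXiv:2611.22414.
- S. Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
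- S. Watanabe and S. Amari (2003). Learning coefficients of layered models when the true distribution mismatches the singularities. *Neural Computation* 15.

## Appendix A Proof of Main Theorem

### A.1 Reduction to Rank One

In this subsection, the dimensions are fixed and constants may depend on them. Put $M'=M+H_2$ and $W=[AB;B_2]$, so that the response is $Wx$ plus standard noise. CBM is the case $H_1=0$.

Define a measure $\omega$ on pairs $(\Pi,W)$ as follows. The rank-$H$ orthogonal projection $\Pi$ of $\mathbb R^N$ is uniform. Given $\Pi$, each of the $M'$ rows of $W$ has Lebesgue measure on the range of $\Pi$.

Let $Y=\Theta+Z$, where $\operatorname{rank}\Theta\le H$ and $Z$ is standard Gaussian. Write $\langle\cdot\rangle$ for expectation under the probability measure proportional to $e^{-\|Y-W\|^2/2}\omega$. Put $\hat W=\langle W\rangle=Y\langle\Pi\rangle$.

The same construction with $(m,k,1)$ in place of $(M',N,H)$ and $\Theta=\theta e_1e_1^T$ defines
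$$\mathcal E(\theta)=\mathbb E\|\hat W-\Theta\|^2-(m+k-1),\qquad \mathcal E(\infty):=0 .$$

**Lemma A.1.** For $a\ge1$, we have $\langle\|W-\Theta\|^a\rangle\le C_a(1+\|Z\|)^a$, uniformly in $\Theta$.

*Proof.* Take $\Theta$ diagonal and supported on the first $H$ coordinates. Realize the range of $I-\Pi$ as the column space of an $N\times(N-H)$ standard Gaussian matrix $V$. For $r\ge1$,
$$\begin{aligned}\mathbb P(\|\Theta(I-\Pi)\|\le r)&\le C\,\mathbb P(\|\Theta V\|\le r)\\&\le Cr^{HN}\mathbb P(\|\Theta V\|\le1)\le C'r^{HN}\mathbb P(\|\Theta(I-\Pi)\|\le1).\end{aligned}$$
For the first inequality, intersect with $\{\|V\|\le1\}$, which is independent of $\Pi$. For the second, rescale the first $H$ rows of $V$. For the third, intersect with the event that the last $N-H$ rows have all singular values at least one, which is independent of $\Theta V$.

Since $\|W-\Theta\|^2=\|W-\Theta\Pi\|^2+\|\Theta(I-\Pi)\|^2$, we obtain
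$$\omega\{\|W-\Theta\|\le r\}\le Cr^C\omega\{\|W-\Theta\|\le2\}.$$
At distance $r\ge4(\|Z\|+2)$ from $\Theta$, the likelihood is at most $e^{-r^2/4}$ times its minimum on the ball of radius 2. Summing over shells proves the lemma. ∎

**Lemma A.2.** If $\sigma_{H-1}(\Theta_n)\to\infty$ and $\sigma_H(\Theta_n)\to\theta\in[0,\infty]$, then
$$\mathbb E\|\hat W-\Theta_n\|^2\to H(M'+N-H)+\mathcal E(\theta).$$
For $H=1$, the first condition is void.

*Proof.* Let $r\in\{H-1,H\}$ be the number of diverging singular values. Write $\Theta_n=\operatorname{diag}(T_n,\Theta_n')$, with $T_n$ of size $r$ and $\Theta'_n\to\Theta'$. Fix $Z$, and put $Y'=\Theta'+Z_{22}$.

Let $u$ and $v$ be unit vectors orthogonal to the first $r$ left and right singular vectors of $Y$, respectively. Then $Y^Tu$ and $Yv$ are bounded, so their first blocks satisfy $T_nu_1=O(1)$ and $T_nv_1=O(1)$. Hence $u_1,v_1\to0$ and $u^TYv=u_2^TY'v_2+o(1)$. After rotations tending to the identity, we therefore have $Y=\operatorname{diag}(\tilde T_n,Y'+o(1))$, where all singular values of $\tilde T_n$ diverge.

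By sign symmetry, $\langle\Pi\rangle$ is diagonal in a right singular basis of $Y$. Lemma A.1 gives $\langle\|Y(I-\Pi)\|^2\rangle=O(1)$. Thus the first block of $Y\langle I-\Pi\rangle$ tends to zero, and $\Pi$ concentrates on subspaces containing the first $r$ axes.

The weight $e^{-\|Y(I-\Pi)\|^2/2}$ is a product of two factors. The factor from $\tilde T_n$ is invariant under $O(N-r)$. The other converges uniformly to a positive continuous function. The limiting law is consequently the posterior for $Y'$ with rank $H-r$.

It follows that $\hat W-\Theta_n=Z-Y\langle I-\Pi\rangle$ converges to $\hat W(Y')-\Theta'$ in the lower right block, and to $Z$ in the other $r(M'+N-r)$ entries. If $r=H$, the lower right limit is zero. Lemma A.1 permits dominated convergence. ∎

**Lemma A.3.** Let the true parameters vary with $n$ in a compact subset of $\mathcal W_*$, and let $\sqrt n\,\sigma_H(W^0)\to\theta\in[0,\infty]$. Then
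$$2n\,\mathbb E[G_n]\to H(M+N-H_1)+\mathcal E(\theta).$$

*Proof. Step 1: the prior.* Write $B=LV^T$. Here $V$ is a uniform orthonormal $H$-frame, and $L$ is independent of $V$ with density proportional to $|\det L|^{N-H}e^{-\|L\|^2/2}$. Then $W=[F_1;F_2]V^T$, where $F=[F_1;F_2]$ has density proportional to
$$J=\int|\det L|^{N-H-M}\exp\Big(-\frac{\|L\|^2+\|F_1L^{-1}\|^2}2\Big)dL_1,\qquad L=[L_1;F_2].$$
There is no integration when $H_1=0$.

The function $J$ is invariant under right rotations of $F$, so it is a function of $W$. It is bounded because $N\ge M+H$. By dominated convergence, it is continuous and positive where $B_2$ has full rank. The prior law of $(VV^T,W)$ is proportional to $J\omega$.

*Step 2: the posterior.* Let $\Sigma=n^{-1}\sum x_ix_i^T$, $\tilde W=\sqrt n\,W\Sigma^{1/2}$ and $\Theta=\sqrt n\,W^0\Sigma^{1/2}$. The likelihood is proportional to $e^{-\|\Theta+Z-\tilde W\|^2/2}$, with $Z$ standard Gaussian and independent of $\Sigma$. The change of variables multiplies $\omega$ by a constant and by a smooth function of $(\Sigma,\Pi)$ that equals one at $\Sigma=I$.

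Consider the event $\Omega=\{\|\Sigma-I\|\le n^{-1/4},\ \|Z\|\le\log n\}$. On $\Omega$, the posterior of $\tilde W$ is $\langle\cdot\rangle$ reweighted by a bounded function that is uniformly $1+o(1)$ on $\|\tilde W-\Theta\|\le n^{1/4}$. By Lemma A.1, it obeys the same moment bounds, and its mean is $\hat W+o(1)(1+\|Z\|)$.

*Step 3: the error.* Fix a new input $x$ and put $\delta=(W-W^0)x$. Let bars denote posterior means, and let $z$ be the new noise. The Kullback–Leibler divergence at $x$ is
$$\tfrac12|\bar\delta|^2+O\big(\overline{|\delta|^3+|\delta|^{12}}\big).$$

For the upper bound, the divergence equals $-\mathbb E_z\log\overline{e^\ell}$ with $\ell=z\cdot\delta-|\delta|^2/2$. Put $\ell_0=\ell-\bar\ell$ and $v=\overline{\ell_0^2/2+\ell_0^3/6}$, and use $\log\overline{e^{\ell_0}}\ge\log(1+v_+)\ge v-v^2/2$.

For the lower bound, use $\mathrm{KL}(q\|p^*)\ge\mathbb E_q\log\phi+1-\mathbb E_{p^*}\phi$. Take $\phi=1+a+a^2/2$ with $a=-z\cdot\bar\delta$, and note that $\log\phi\ge a-C|a|^3$.

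Together with Step 2, this gives $2n\mathbb E[G_n1_\Omega]=\mathbb E\|\hat W-\Theta\|^2+o(1)$.

*Step 4: the exceptional event.* Let $U$ be the prior mean of half the residual sum of squares. By Jensen's inequality, $\varphi^*\le e^U\varphi$. Gaussian tails then give $G_n\le\frac12\overline{\|W-W^0\|^2}\le C(1+U)^2$. Since $\mathbb EU^4=O(n^4)$ and $\mathbb P(\Omega^c)$ decays faster than every power of $n$, this event is negligible. Lemma A.2 completes the proof. ∎

For CBM, $\operatorname{rank}B^0=H$ forces $\theta=\infty$. Hence $2nG_{\rm C}\to H(M+N)$ uniformly on compact sets. For PCBM, every sequence of true parameters in a compact set has a subsequence covered by Lemma A.3. The construction in Theorem 4.2, with a suitable first column, realizes every $\theta$. Therefore
$$2\Delta=\sup_{\theta\in[0,\infty]}\mathcal E(\theta)-HH_1.\tag{2}$$

### A.2 The Error and the Largest Singular Value

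From now on, $Y=\theta e_1e_1^T+Z$ has size $m\times k$, and $m\to\infty$. Constants depend only on a bound for $k/m$. Put
$$\nu=k-m,\qquad\sigma=\sigma_1(Y),\qquad\bar\sigma(\theta)=\mathbb E\sigma .$$
Gaussian concentration gives $\operatorname{Var}\sigma\le1$.

Let $y$ be the first row of $Y$. Write $S=Y^TY=yy^T+R$, where $R$ is the Gram matrix of the other rows. Let $s_1\ge\dots\ge s_k$ be the eigenvalues of $S$. With $dv$ the uniform law on the unit sphere, define
$$\Phi(Y)=\int e^{|Yv|^2/2}dv,\qquad f(\theta)=\mathbb E\log\Phi(Y).$$
The function $f$ is even and convex, and $\hat W=\nabla\log\Phi$. Moreover,
$$\operatorname{div}\hat W=\langle\|W\|^2\rangle-\|\hat W\|^2=m+Y\cdot\hat W-\|\hat W\|^2 .$$
Gaussian integration by parts yields $\mathbb E\|\hat W\|^2=m+\mathbb E[\Theta\cdot\hat W]=m+\theta f'(\theta)$. Hence
$$\mathcal E(\theta)=\theta^2-k+1-\theta f'(\theta)=\theta^2-\nu+1-\mathbb E\|\hat W\|^2.\tag{3}$$

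Let
$$\psi(a)=\frac{a^2}2-\frac k2\int\log|a^2-kx|\,\rho(dx),\qquad\psi'(a)=a\{1-\Re g(a^2/k)\}.$$
For $\sqrt k\le a,a'\le C\sqrt k$, the Hölder continuity of $g$ gives
$$|\psi(a')-\psi(a)-\psi'(a)(a'-a)|\le Cm^{1/4}|a'-a|^{3/2}.\tag{4}$$

**Lemma A.4.** There is a number $c_m$, independent of $\theta$, such that
$$f(\theta)=\psi(\bar\sigma(\theta))+c_m+O(m^{1/4})$$
uniformly for $\theta^2\le40k$.

*Proof.* Both $S$ and $Z^TZ$ are positive rank-one perturbations of $R$. Their eigenvalue counting functions differ by at most one, so the first bound of Theorem 3.2 also holds for $S$. Take $\varepsilon=1/10$. We work on the event where this bound holds and $\gamma_+-o(1)\le\sigma^2/k\le C$. It has overwhelming probability.

Put $\eta=m^{1/5}$, $z=\sigma^2+\eta$ and $\tilde z=z+im^{1/6}$. Since $z-s_j\ge\eta$,
$$\operatorname{tr}(z-S)^{-1}\le(1+o(1))\Re\operatorname{tr}(\tilde z-S)^{-1}\le g(\gamma_+)+o(1)\le1-c.\tag{5}$$

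Let $\xi\sim\mathcal N(0,(z-S)^{-1})$, and let $d$ be the density of $|\xi|^2$ at 1. Polar coordinates give
$$d=C_k\det(z-S)^{1/2}e^{-z/2}\Phi(Y),$$
where $C_k$ depends only on $k$.

In an eigenbasis of $S$, the density of $\xi_1^2+\xi_2^2$ is at most $z$, so $d\le z$. By (5) and Markov's inequality, $\sum_{j\ge2}\xi_j^2<1$ with probability at least $c$. The density of $\xi_1^2$ on $(0,1]$ is at least $ce^{-\eta/2}$. Thus $\log d=O(\eta)$. Using (5) again to replace $z$ by $\tilde z$, we obtain
$$\log\Phi(Y)=\tfrac12\sigma^2-\tfrac12\log|\det(\tilde z-S)|-\log C_k+O(\eta).$$

Integrate the local law from $k(1+i)$ horizontally to $z+ik$, and then vertically to $\tilde z$. The accumulated error is $O(k^{1/10}\log k)$. By interlacing, replacing $S$ by $Z^TZ$ at the starting point costs $O(1)$. Moving from $\tilde z$ to $\sigma^2$ in the deterministic integral costs $O(\eta)$. Therefore
$$\log\Phi(Y)=\psi(\sigma)-\tfrac12\log|\det(k(1+i)-Z^TZ)|+\text{const}+O(\eta).$$
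The middle term does not depend on $\theta$. Take expectations, using (4) at $\bar\sigma$ and $\operatorname{Var}\sigma\le1$. The exceptional event is negligible because $0\le\log\Phi\le\sigma^2/2$. ∎

The deterministic location of the outlying singular value (Benaych-Georges and Nadakuditi, 2012) is
$$\sigma_*(\theta)=\sqrt{(\theta^2+m)(\theta^2+k)}\,/\theta .$$
We need a bound on the bias that remains valid near the transition.

**Lemma A.5.** If $\theta^2=h\sqrt{mk}\le40k$ with $h>1$, then
$$|\bar\sigma(\theta)-\sigma_*(\theta)|\le\frac{C}{(h-1)\sqrt m}.$$

*Proof. Lower bound.* Householder reduction (Dumitriu and Edelman, 2002) turns $Y$ into a lower bidiagonal matrix $D$. Its diagonal is $|y|,\chi_{k-1},\dots,\chi_{k-m+1}$, and its subdiagonal is $\chi_{m-1},\dots,\chi_1$. Extend $D$ by zeros.

Let $D_*$ be the infinite bidiagonal matrix with diagonal $\sqrt{\theta^2+k},\sqrt k,\sqrt k,\dots$ and subdiagonal $\sqrt m,\sqrt m,\dots$. Each entry of $D$ has variance at most one, so the entries in row $j$ of $\mathbb ED-D_*$ are $O(j/\sqrt m)$.

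Direct substitution shows that the unit vector $v_j=(1-h^{-2})^{1/2}h^{1-j}$ satisfies $D_*^TD_*v=\sigma_*^2v$. The unit vector $u=D_*v/\sigma_*$ satisfies $0\le u_j\le Cv_j$. Hence
$$\bar\sigma\ge u^T(\mathbb ED)v\ge\sigma_*-\frac{C(h-1)}{\sqrt m}\sum_jjh^{-2j}\ge\sigma_*-\frac{C'}{(h-1)\sqrt m}.$$

*Upper bound.* By sign symmetry, $\sigma$ is the maximum of $\theta u_1v_1+u^TZv$ over unit vectors with $u_1\ge0$. We use the Chevet–Gordon comparison. Since
$$\|uv^T-u'v'^T\|^2\le|u-u'|^2+|v-v'|^2,$$
the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3) allows us to replace $u^TZv$ by $\xi\cdot u+\xi'\cdot v$, for independent standard Gaussian vectors $\xi,\xi'$. Thus
$$\bar\sigma\le\mathbb E\max_x\{P(x)+\zeta\cdot x\},\qquad P(x)=\theta x_1x_2+\sqrt m\,x_3+\sqrt k\,x_4,$$
where
$$x=\big(u_1,v_1,(1-u_1^2)^{1/2},(1-v_1^2)^{1/2}\big),\qquad\zeta=(\xi_1,\xi_1',\chi_{m-1}-\sqrt m,\chi_{k-1}-\sqrt k).$$

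Put $a=\theta\{(\theta^2+m)/(\theta^2+k)\}^{1/2}$ and $b=\theta^2/a$. Both have order $\sqrt m$, and
$$2\{\sigma_*-P(x)\}=(\sqrt a\,x_1-\sqrt b\,x_2)^2+a(x_3-\sqrt m/a)^2+b(x_4-\sqrt k/b)^2 .$$
All three squares vanish at a feasible point $x^*$ with
$$(x_1^*)^2=\frac{\theta^4-mk}{\theta^2(\theta^2+m)}\ge c(h-1).$$
Because $x_1\ge0$, we have $|x_1-x_1^*|\le2|x_3-x_3^*|/x_1^*$. It follows that $\sigma_*-P(x)\ge c(h-1)\sqrt m\,|x-x^*|^2$. Therefore
$$\max_x\{P(x)+\zeta\cdot x\}\le\sigma_*+\zeta\cdot x^*+\frac{C|\zeta|^2}{(h-1)\sqrt m}.$$
Finally, $\mathbb E[\zeta\cdot x^*]\le0$ and $\mathbb E|\zeta|^2\le C$. ∎

### A.3 The Critical Window

**Lemma A.6.** As $t\to\infty$, we have $\mu(t)\ge t^2+\dfrac1{2t}-O(t^{-5/2})$.

*Proof.* Put $\epsilon=t^{-3/2}$. By Brownian scaling, $-\Lambda(t)/t^2$ has the law of $\inf_u Q(u)/\int u^2$, where
$$Q(u)=\int u'^2-u(0)^2+\epsilon^2\int xu^2+2\epsilon\int u^2d\beta .$$
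Let $r(x)=2e^{-2x}$ and $u=\sqrt r\,(1+\epsilon w)$, with $\int rw=0$. Then $\int u^2=1+\epsilon^2\int rw^2$. Integration by parts gives
$$\int u'^2-u(0)^2+\int u^2=\epsilon^2\int rw'^2 .$$

Define $U(x)=\int(1_{s>x}-e^{-2x})r(s)\,d\beta(s)$. Another integration by parts gives $\int rw\,d\beta=\int w'U$. The Itô isometry gives $\mathbb EU(x)^2=2e^{-4x}(1-e^{-2x})$.

Choose $w'=-2U/r$. This is a Gaussian process with variance at most 2. Thus $u$ and $u'$ are almost surely square integrable against $e^x$, and $u$ is admissible by approximation. We obtain
$$\frac{Q(u)}{\int u^2}=-1+2\epsilon\int r\,d\beta+\epsilon^2\Big(\int xr-4\int\frac{U^2}r\Big)+O_{L^1}(\epsilon^3).$$
The remainder estimate holds because the denominator is at least one, and the coefficients of the numerator and denominator have all moments.

Now $\int xr=\frac12$ and $\mathbb E\int U^2/r=\int e^{-2x}(1-e^{-2x})\,dx=\frac14$. The expectation of the quotient is therefore $-1-\epsilon^2/2+O(\epsilon^3)$. ∎

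**Lemma A.7.** Let $k/m\to1$. For $\theta=\theta_t$, put $\Lambda_m(t)=\sqrt m(\sigma-\sqrt m-\sqrt k)/\tau$. Then $\mathbb E\Lambda_m(t)\to\mu(t)\in\mathbb R$ for every $t$. Moreover, $\mu(t)\le t^2+C/t$ for $t>0$, and $0<\kappa_*<\infty$.

*Proof.* By rotational invariance of $R$, the conditional law of $\sigma$ given $y$ depends only on $|y|$. It is stochastically increasing in $|y|$. We have
$$|y|^2=k+\sqrt{mk}(1+t/\tau)+O_{\mathbb P}(\sqrt m).$$
The first row of $Z_t$ in Theorem 3.1 satisfies the same estimate. Since $m/\tau\gg\sqrt m$, comparison with $Z_{t\pm\varepsilon}$ and continuity of $\Lambda$ show that $\Lambda_m(t)$ converges in law to $\Lambda(t)$.

Because $\sigma^2\ge\sigma_1(R)$, Theorem 3.3 makes the negative parts uniformly integrable. Consequently,
$$\liminf_m\mathbb E\Lambda_m(t)\ge\mu(t)>-\infty,\qquad\limsup_m\mathbb E\Lambda_m(t)=\mu(t)+d(t),$$
where $d(t)=\lim_{a\to\infty}\limsup_m\mathbb E(\Lambda_m(t)-a)_+$. The function $d$ is nonnegative, and it is nondecreasing by stochastic monotonicity.

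Lemma A.5 and the identity $\sigma_*^2=(\sqrt m+\sqrt k)^2+\sqrt{mk}(h-1)^2/h$ give $\mu(t)+d(t)\le t^2+C/t$ for $t>0$. By Lemma A.6, $d(t)\to0$ as $t\to\infty$. Hence $d\equiv0$.

The function $\mu(t)-t^2$ is positive for large $t$ and tends to zero. Its derivative is therefore negative somewhere, so $\kappa_*>0$. Finally, $\mu'\ge0$ everywhere, and $\mu'(t)\ge\mu(t)-\mu(t-1)\ge2t-C$ for large $t$. Hence $\kappa_*<\infty$. ∎

### A.4 Strong Signals

**Lemma A.8.** $\sup_{\theta^2\ge40k}\mathcal E(\theta)\le(k^{3/5}-\nu)_++o(1)$.

*Proof.* Let $r_1\ge\dots\ge r_k=0$ be the eigenvalues of $R$, and put $\Gamma(z)=\sum_{j<k}(z-r_j)^{-1}$. Interlacing gives $s_{j+1}\le r_j$. In an eigenbasis of $S$, write $\Pi=vv^T$ and $\pi_j=\langle v_j^2\rangle$. Then $\|\hat W\|^2\ge s_1\pi_1^2$.

*Step 1: a bound on $\pi_1$.* We claim that
$$1-\pi_1\le\Gamma(z)+ke^{-(s_1-z)/4}\qquad\text{if }r_1<z\le s_1\text{ and }\Gamma(z)\le\tfrac12.\tag{6}$$
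Integration by parts along rotations in the $(1,j)$ plane gives $(s_1-s_j)\langle v_1^2v_j^2\rangle=\pi_1-\pi_j$. In particular, $\pi_1\ge1/k$.

Regard $\pi_1$ as a function of the first eigenvalue on $[z,s_1]$, with the others fixed. With $a=1-\Gamma(z)$,
$$2\pi_1'=\langle v_1^4\rangle-\pi_1^2=\pi_1-\pi_1^2-\sum_{j\ge2}\langle v_1^2v_j^2\rangle\ge\pi_1(a-\pi_1).$$
Thus $2(1/\pi_1)'\le1-a/\pi_1$, and $1/\pi_1\le1/a+ke^{-a(s_1-z)/2}$ at the endpoint. This implies (6).

If $s_1\ge2r_1+4k$, take $z=s_1/2$ in (6) and use that $z\Gamma(z)$ is nonincreasing. We obtain
$$s_1(1-\pi_1)\le C(r_1+k),\tag{7}$$
which is trivial for smaller $s_1$.

*Step 2: an exact representation.* Put $e=y/|y|$, which is independent of $R$. By (3),
$$\mathcal E(\theta)=\mathbb E\big[\,|y|^2-2(k-1)+e^TRe-\|\hat W\|^2\big].\tag{8}$$
By (7) and $|y|^2\le s_1$, the integrand is at most $C(r_1+k)$. We may therefore restrict to an event of overwhelming probability, uniformly in $\theta$.

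Choose this event so that $r_1\le5k$, $|y|^2\ge20k$ and $|e^TRe-m|\le k^{11/20}$. Require also that $\Gamma(s)$ and $k\,e^T(s-R)^{-1}e$ equal $g(s/k)+O(k^{-9/20})$ on $|s|=20k$. The last requirement follows from Theorem 3.2, applied to $e$ and to the coordinate vectors.

*Step 3: comparison at infinity.* The function
$$\Xi(s)=s\{1-\Gamma(s)\}^2-\frac1{e^T(s-R)^{-1}e}+2(k-1)-e^TRe$$
is holomorphic on $|s|\ge20k$ and vanishes at infinity. By (1), with $g=g(s/k)$,
$$s(1-g)^2-k/g+2k-m=\nu g .$$
Hence $\Xi(s)-\nu g(s/k)=O(k^{11/20})$ on the circle. Apply the maximum principle to $s\{\Xi(s)-\nu g(s/k)\}$. Since $g(s_1/k)\ge k/s_1$, we get
$$\Xi(s_1)\ge(\nu-Ck^{11/20})\,k/s_1 .$$

The eigenvalue equation is $|y|^2e^T(s_1-R)^{-1}e=1$. Taking $z=s_1-12\log s_1$ in (6) gives
$$\|\hat W\|^2\ge s_1\{1-\Gamma(s_1)\}^2-Ck(\log s_1)/s_1 .$$
Thus the integrand in (8) is at most
$$-\Xi(s_1)+\frac{Ck\log s_1}{s_1}\le(k^{3/5}-\nu)\frac k{s_1}+o(1),$$
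where the last step separates the cases $s_1\le k^2$ and $s_1>k^2$. ∎

### A.5 Proof of Theorems 4.1 and 4.2

Lemma A.7 shows that $0<\kappa_*<\infty$. Note that $m/M\to1$ and $\nu/m^{2/3}\to\kappa$. Fix $T\ge4$, and divide the values of $\theta$ into four ranges.

**(a) $0\le\theta\le\theta_0$.** Since $f'\ge0$, equation (3) gives
$$\mathcal E(\theta)\le\sqrt{mk}-k+1\le1-\nu/2 .$$

**(b) $\theta_0\le\theta\le\theta_T$.** If $\kappa=\infty$, the same argument gives $\mathcal E(\theta)\le-\nu/2+O(m^{2/3})<0$.

Suppose that $\kappa<\infty$, and define the convex functions
$$F_m(t)=\{f(\theta_t)-c_m-\psi(\sqrt m+\sqrt k)\}/\tau .$$
We have $\psi'(\sqrt m+\sqrt k)=\sqrt m$. Hence Lemmas A.4 and A.7 and (4) give $F_m(t)\to\mu(t)$ for every real $t$. Also, locally uniformly in $t$,
$$\theta_t^2-k=-\nu/2+4\tau^2t+o(m^{2/3}),\qquad\theta_tf'(\theta_t)=(2+o(1))\tau^2F_m'(t).$$
By (3),
$$m^{-2/3}\mathcal E(\theta_t)=\tfrac12\big[2^{2/3}\{2t-F_m'(t)\}-\kappa\big]+o(1).\tag{9}$$

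Convexity implies $F_m'(t)\to\mu'(t)$ wherever $\mu$ is differentiable. Together with Lemma A.3, this proves Theorem 4.2. Since $\mu'$ is left continuous, it also gives
$$\liminf_m m^{-2/3}\sup_\theta\mathcal E(\theta)\ge(\kappa_*-\kappa)/2.\tag{10}$$

Convexity further implies $\liminf F_m'(t_m)\ge\mu'(t)$ whenever $t_m\to t$. By (9), $\mathcal E(\theta)\le\{(\kappa_*-\kappa)/2+o(1)\}m^{2/3}$ uniformly in this range.

**(c) $\theta_T\le\theta\le\sqrt{40k}$.** Put $f_*=\psi\circ\sigma_*$. Equation (1) gives $g(\sigma_*^2/k)=k/(\theta^2+k)$, so
$$\theta f_*'(\theta)=\frac{\theta^4-mk}{\theta^2+k},\qquad f_*''=O(1).$$
On $[\theta_{T/2},\sqrt{40k}]$, Lemmas A.4 and A.5 give $|f-f_*-c_m|\le Cm^{1/3}/T$ for large $m$, with $C$ independent of $T$.

Put $\delta=m^{1/6}/\sqrt T$, so that $\theta-\delta\ge\theta_{T/2}$. By convexity,
$$f'(\theta)\ge\frac{f(\theta)-f(\theta-\delta)}\delta\ge f_*'(\theta)-\frac{Cm^{1/6}}{\sqrt T}.$$
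Substituting into (3) yields
$$\mathcal E(\theta)\le-\frac{\nu k}{\theta^2+k}+\frac{Cm^{2/3}}{\sqrt T}\le-\frac\nu{41}+\frac{Cm^{2/3}}{\sqrt T}.$$

**(d) $\theta\ge\sqrt{40k}$.** Lemma A.8 gives $\mathcal E(\theta)\le o(m^{2/3})$ uniformly. If $\kappa>0$, it gives $\mathcal E(\theta)\le o(1)$.

Suppose that $\kappa<\kappa_*$. Combine (10) with (a)–(d), and let $T\to\infty$. Then
$$m^{-2/3}\sup_\theta\mathcal E(\theta)\to(\kappa_*-\kappa)/2 .$$

Suppose that $\kappa>\kappa_*$. Choose $T$ with $C/\sqrt T<\kappa_*/41$. For large $m$, the function $\mathcal E$ is negative on (a)–(c) and at most $o(1)$ on (d). Since $\mathcal E(\infty)=0$, its supremum tends to zero.

In both cases, (2) gives Theorem 4.1. ∎
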